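# Submodular minimization from relative feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a submodular function when its values are never revealed and an annotator gives only relative judgments. A polynomial-time algorithm was recently found for symmetric functions. We give polynomial-time algorithms for all submodular functions in two models.

In the first, the annotator makes noisy pairwise comparisons through an *unknown* link function, of which we assume only a lower bound on the slope. We find an $\epsilon$-minimizer in time polynomial in the size $n$ of the ground set, $1/\epsilon$ and the inverse slope. In the second, the annotator says without noise which of two differences in value is larger. We find an exact minimizer of any real-valued submodular function in time $\mathrm{poly}(n)$.

The feedback need not determine the values, even approximately. Our algorithm therefore builds one list of queries that contains a near-optimality certificate for the true values, and it never computes that certificate. The polynomials have very large degree. We do not settle the case in which only noiseless comparisons of two sets are allowed.

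## 1 Introduction

People find it easier to compare two options than to score either one. One way to measure what a learner loses by relying on comparisons is to take a problem that is tractable with scores, and remove the scores.

A basic problem of this kind is *submodular minimization*. A function $f:2^V\to\mathbb R$ on $V=\{1,\dots,n\}$ is submodular if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq V.$$
Its minimization includes minimum $s$-$t$ cut and MAP inference in attractive graphical models. With value queries it takes polynomial time (Grötschel et al., 1988).

For symmetric functions, comparisons are enough. Fox and Woodruff (2026) find a nontrivial minimizer with $O(n^3)$ of them, using greedy orderings. The known polynomial algorithms for general functions work differently. They combine many vectors of marginal values so that these nearly cancel, and this requires accurate numbers. We are led to ask:

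> *Can a general submodular function be minimized in polynomial time from relative feedback, without knowing how the feedback translates into values?*

### 1.1 Two models of relative feedback

A **duel** between sets $A$ and $B$ returns an independent random bit with mean $\rho(f(A)-f(B))$. The function $\rho$ is called the *link*. The Bradley–Terry and Thurstone models are two choices of link, and a population of annotators yields a mixture of links. If $\rho$ is known, one can estimate values by inverting it. Here it is unknown.

The second model comes from Kane, Lovett, Moran and Zhang (2017). They showed that active learning of half spaces can become exponentially cheaper if the learner may ask, besides labels, which of two examples is farther from the boundary. Regard a pair of sets as an example, labeled by which set is better. Their additional query then becomes a **difference query**:
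$$\text{“}f(A)-f(A')\ \ge\ f(B)-f(B')\,?\text{”}$$
It asks which of two preferences is stronger. Taking $B=B'$ gives an ordinary comparison. Duels can simulate difference queries approximately, because a stronger preference is expressed more often under every increasing link.

#### 1.1.1 Example: a certificate with unknown weights

Difference queries do not reveal $f$. Let $f(S)=\max_{j\in S}10^{-j}u_j$ and $f(\emptyset)=0$, where $u\in[1,2]^n$. Each query is decided by its largest term that does not cancel, so no answer depends on $u$. Guessing the values to accuracy $1/n$ would take $n^{\Omega(\log n)}$ guesses.

A certificate can nevertheless be present among the queries. Let $n=2$, let $f(\emptyset)=f(V)=0$, and let the singletons have unknown values $p,q>0$. The two orderings of $V$ have marginal vectors $(p,-p)$ and $(-q,q)$. A convex combination of these is zero, which certifies $f\ge0$ by inequality (2) below. The weights depend on $p$ and $q$, but the orderings do not. We will obtain an approximate version of this for every $n$, with polynomially many orderings.

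**Paper organization.** Section 1.2 states the results, and Sections 1.3 and 1.4 cover earlier work and remaining questions. Section 2 fixes notation, Section 3 develops the general tool, and Section 4 applies it.

### 1.2 Results

#### 1.2.1 Minimizing submodular functions

We answer the question affirmatively in both models.

**Theorem 1.1.** *There is a randomized algorithm that, given difference queries to any submodular $f:2^V\to\mathbb R$, runs in time $\mathrm{poly}(n)$ and returns a minimizer with probability at least $1-2^{-n}$.*

There is no assumption on the range or bit complexity of $f$.

**Theorem 1.2.** *Let $f:2^V\to[0,1]$ be submodular, and let the unknown link $\rho:[-1,1]\to[0,1]$ satisfy $\rho(u)-\rho(v)\ge\mu(u-v)$ for all $u\ge v$. There is an algorithm that, given $\mu>0$, $\epsilon\in(0,1)$ and access to duels, runs in time $\mathrm{poly}(n,1/\epsilon,1/\mu)$ and returns $S$ with $f(S)\le\min f+\epsilon$ with probability at least $1-2^{-n}$.*

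The link need not be continuous or symmetric.

#### 1.2.2 Templates

Both theorems rest on a description of partial knowledge that we call a *template*. It writes each value as a known number plus a sum of unknown parameters. There may be polynomially many parameters. The running time is governed by a weighted measure $\Lambda$ of their size, called the *cost*. The argument has three steps.

1. **Low cost $\Rightarrow$ a short list of orderings** (Theorem 3.2). With overhead $e^{O(\Lambda)}$ we find orderings whose marginal vectors nearly cancel under the true parameters.
2. **Difference queries $\Rightarrow$ low cost** (Lemma 3.3). Any list of values fits, to accuracy $2^{1-L}$ times its range, one of $2^{O(L)}$ templates of cost $O(L)$.
3. **Approximate $\Rightarrow$ exact** (Section 4). Taking $L=O(\log n)$ suffices to discover an implication that all minimizers obey.

**Sketch of the first step.** Each ordering gets a random weight $e^{\langle a,z\rangle}$, where $a$ is the unknown parameter vector. We keep the weighted sum of marginal vectors as a power series in $a$, and choose the next ordering as a function of $z$. Multiplying the weight by $a_k$ is the same as differentiating it in $z_k$. Integration by parts then replaces the unknown parameters by harmless bounded noise.

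**Sketch of the second step.** Repeated bisection writes each value as a sum of offsets. At depth $d$ there are up to $2^d$ offsets, each of size $O(2^{-d})$, and this is too much uncertainty for the first step. Here we use the device at the heart of Kane et al. (2017): sort, and pass to consecutive differences. The gaps between the sorted offsets have *total* size $O(2^{-d})$. The cost then becomes summable over the depths.

### 1.3 Related work

With value queries, combinatorial polynomial algorithms are due to Schrijver (2000) and Iwata, Fleischer and Fujishige (2001). Iwata (2002) gave one that only adds, subtracts and compares, but its tests involve sums of many values. In Theorem 1.1 each test involves four. Kane, Lovett and Moran (2019) obtained sparse tests of this kind for $k$-SUM.

The closest work on comparisons is that of Fox and Woodruff (2026), which builds on an ordering of Iwata and Konno (2026) and requires symmetry. Cohen-Addad et al. (2025) use the method of Kane et al. (2017) to optimize *linear* objectives over any set family with $\tilde O(n^2)$ comparisons, in possibly exponential time. They mention submodular objectives as a further direction. Xiao and Ito (2026) study minimization from duels with linear and sigmoid links. Comparisons have also been used to learn submodular functions (Balcan et al., 2016) and to maximize them (arXiv:2612.48037). We know of no earlier polynomial bound for general submodular minimization in either of our models, even on the number of queries.

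Several ingredients are borrowed:

- The potential argument in Section 3.1 is that of Blackwell (1956), and the integration by parts is a Stein identity.
- Dyadic partial sums with Laplace noise come from private counting (Dwork et al., 2010; Chan et al., 2011).
- Sorting by number of wins appears in Ajtai et al. (2016).
- Extending a function from a lattice of sets, and accumulating implications, are standard (Schrijver, 2000; Iwata et al., 2001; Dadush et al., 2021).

### 1.4 Discussion and open problems

**Noiseless comparisons of two sets.** Our proofs do not give a polynomial algorithm from the queries “$f(A)\ge f(B)$?” alone. Theorem 3.2 does not depend on the feedback model, but Lemma 3.3 needs to bisect an interval of values, and such queries cannot do that.

**The degree of the polynomial.** We made no effort to keep constants small, and the exponent is in the millions. The results show that these problems are in polynomial time. Finding a practical algorithm remains open.

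## 2 Preliminaries

**Inexact queries.** A *$\tau$-accurate oracle* is a fixed table of answers to all difference queries, correct whenever the two sides differ by more than $\tau$. The oracle of Theorem 1.1 is $0$-accurate.

**Observation 2.1.** *With a $\tau$-accurate oracle, the following can be done deterministically in polynomial time.*

1. *Order a list of differences as $o_1,\dots,o_K$ so that $o_j\ge o_i-2\tau$ for all $i<j$.*
2. *Given a set $S$ and a nonempty list $\mathcal P$ of sets, find $S'\in\mathcal P$ that minimizes $|f(S)-f(S')|$ up to an additive $2\tau$.*

*Proof.* For the first item, compare every pair once and order by increasing number of wins. If $o>o'+2\tau$, then $o$ beats $o'$ and everything that $o'$ beats, so it has more wins.

For the second, use one query to orient each difference $\pm(f(S)-f(S'))$ so that it is at least $-\tau$. Order these differences and take the first. ∎

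We refer to the first operation as *sorting*. Sets are sorted through the differences $f(S)-f(\emptyset)$.

**Marginal vectors.** Let $|W|=m$, and let $h:2^W\to\mathbb R$ satisfy $h(\emptyset)=h(W)=0$. An ordering $\pi$ of $W$ has prefixes $X_0\subset\dots\subset X_m$ and *marginal vector* $b^\pi(h)\in\mathbb R^W$, given by
$$b^\pi(h)_{\pi(i)}=h(X_i)-h(X_{i-1}).$$
If $\pi$ lists the coordinates of $x\in\mathbb R^W$ in nonincreasing order, the *Lovász extension* of $h$ is
$$\widehat h(x)=\langle b^\pi(h),x\rangle=\sum_{i=1}^{m-1}\bigl(x_{\pi(i)}-x_{\pi(i+1)}\bigr)h(X_i).\tag{1}$$
It is Lipschitz in $x$, linear in $h$, and nonnegative whenever $h$ is. None of these facts needs submodularity.

If $h$ is submodular, then for all $\pi$ and $X\subseteq W$ (Edmonds, 1970),
$$\sum_{w\in X}b^\pi(h)_w\le h(X).\tag{2}$$
Indeed, the term of $\pi(i)\in X$ is at most $h(X\cap X_i)-h(X\cap X_{i-1})$, and these bounds telescope.

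## 3 Templates

**Definition 3.1 (Template).** A template of cost $\Lambda$ on a finite domain consists of positive rationals $\sigma_k,r_k$ for $k\in[q]$ and, for each $X$ in the domain, a rational $c(X)$ and a set $I(X)\subseteq[q]$. We require:

- **(T1)** $\sum_{k\in I(X)}\sigma_k\le c(X)$ for every $X$.
- **(T2)** $r_k\le\sigma_k/4$ for every $k$, and $\sum_k(r_k/\sigma_k)^2\le\Lambda$.

For $a\in\mathbb R^q$, put
$$h_a(X)=c(X)+\sum_{k\in I(X)}a_k.$$
The vector $a$ is *admissible* if $|a_k|\le r_k/2$ for every $k$ and $\sum_k(a_k/r_k)^2\le\Lambda$.

### 3.1 Balancing without values

**Theorem 3.2 (Balancing).** *Consider a template of cost $\Lambda$ on $2^W$, where $|W|=m$, with $c(\emptyset)=c(W)=0$ and $c\le\beta$ for some $\beta\ge1$. Let $\eta\in(0,1]$, and let $T\ge2304\,m\beta^2e^{6\Lambda}/\eta^2$ be an integer. There is a randomized algorithm that outputs orderings $\pi_1,\dots,\pi_T$ such that, for each fixed admissible $a$, with probability at least $1/2$ some convex combination of the vectors $b^{\pi_\ell}(h_a)$ has Euclidean norm at most $\eta$.*

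*The algorithm reads $c$ and $I$ only on prefixes of these orderings. Its running time is polynomial in $T,m,q$ and the bit length of the rationals.*

We first set up the space in which the algorithm works. Let $\mathcal H$ be the Hilbert space of real power series $F(a)=\sum_\alpha F_\alpha a^\alpha$ in $q$ variables, with
$$\|F\|^2=\sum_\alpha F_\alpha^2\,r^{2\alpha}.$$
Multiplication by $a_k$ multiplies the norm by $r_k$. For admissible $a$, Cauchy–Schwarz and the bound $(1-u)^{-1}\le e^{2u}$ on $[0,1/4]$ give
$$|F(a)|^2\le\|F\|^2\prod_k\bigl(1-a_k^2/r_k^2\bigr)^{-1}\le e^{2\Lambda}\|F\|^2.\tag{3}$$

For $z\in\mathbb R^q$, let $e_z(a)=e^{\langle a,z\rangle}$. Writing $J(u)=\sum_{j\ge0}u^j/(j!)^2$, we have
$$\langle e_z,e_{z'}\rangle=\prod_kJ(r_k^2z_kz'_k),\qquad \|e_z\|\le e^{\sum_kr_k|z_k|}.\tag{4}$$
We draw the coordinates $z_k$ independently, with Laplace densities $\frac{\sigma_k}2e^{-\sigma_k|z_k|}$. Since $\mathbb E z_k^{2j}=(2j)!/\sigma_k^{2j}$, condition (T2) gives
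$$\mathbb E\|e_z\|^2=\prod_k\sum_{j\ge0}\binom{2j}{j}\Bigl(\frac{r_k}{\sigma_k}\Bigr)^{2j}=\prod_k\Bigl(1-\frac{4r_k^2}{\sigma_k^2}\Bigr)^{-1/2}\le e^{4\Lambda}.\tag{5}$$

> **Balancing algorithm.** Start with $U=0\in\mathcal H^W$, and repeat $T$ times:
>
> 1. Draw $z$ as above, and independently draw $\xi$ uniformly from $[-1,1]^W$.
> 2. Set $x_w=\xi_w-\langle U_w,e_z\rangle$ for each $w\in W$.
> 3. Output the ordering $\pi$ of $W$ by decreasing $x_w$.
> 4. Add to $U$ the vector of power series $\Gamma(a)=e_z(a)\,b^\pi(h_a)$.

*Proof of Theorem 3.2.* Fix the value of $U$ at the start of a round. We first show that
$$\mathbb E\langle U,\Gamma\rangle\le m\beta.\tag{6}$$
Let $p_k(X)$ be the indicator of $k\in I(X)$, so that $h_a=c+\sum_ka_kp_k$. By (T1), each $p_k$ vanishes at $\emptyset$ and $W$. Write $\partial_k$ for the derivative in $z_k$. Since $\partial_kx_w=-\langle U_w,a_ke_z\rangle$,
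$$\langle U,\Gamma\rangle=\langle b^\pi(c),\xi-x\rangle-\sum_k\langle b^\pi(p_k),\partial_kx\rangle.$$
Almost surely the coordinates of $x$ are distinct, and then $\pi$ is locally constant in $z$. By (1),
$$\langle U,\Gamma\rangle=\langle b^\pi(c),\xi\rangle-\widehat c(x)-\sum_k\partial_k\bigl[\widehat p_k(x)\bigr].$$

For fixed $\xi$, the function $\widehat p_k(x)$ is locally Lipschitz in $z$. By (4), it and its derivatives are $O(e^{\sum_jr_j|z_j|})$. As $r_j<\sigma_j$, integration by parts has no boundary terms and gives
$$\mathbb E\,\partial_k\bigl[\widehat p_k(x)\bigr]=\mathbb E\bigl[\sigma_k\operatorname{sign}(z_k)\,\widehat p_k(x)\bigr].$$
Put $\tilde a_k=\sigma_k\operatorname{sign}(z_k)$. We obtain
$$\mathbb E\langle U,\Gamma\rangle=\mathbb E\langle b^\pi(c),\xi\rangle-\mathbb E\,\widehat{h_{\tilde a}}(x).$$
The first term is at most $m\beta$, because $0\le c\le\beta$. By (T1) the function $h_{\tilde a}$ is nonnegative, and so is its Lovász extension. This proves (6).

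For each $X$, the power series $e_z(a)h_a(X)$ has norm at most $\bigl(c(X)+\sum_{k\in I(X)}r_k\bigr)\|e_z\|\le2\beta\|e_z\|$. Hence $\mathbb E\|\Gamma\|^2\le16m\beta^2e^{4\Lambda}$ by (5). Together with (6), this shows that each round increases $\mathbb E\|U\|^2$ by at most $18m\beta^2e^{4\Lambda}$.

Now fix an admissible $a$, and let $z^{(\ell)}$ be the vector drawn in round $\ell$. At the end,
$$U(a)=\sum_{\ell=1}^Te^{\langle a,z^{(\ell)}\rangle}\,b^{\pi_\ell}(h_a).$$
By (3) and Markov's inequality, $\|U(a)\|_2^2\le144\,m\beta^2e^{6\Lambda}T$ with probability at least $7/8$.

The weights are independent, and by symmetry each is at least $1$ with probability at least $1/2$. Since $T\ge32$, Chebyshev's inequality shows that at least $T/4$ of them are at least $1$, with probability at least $7/8$. Dividing $U(a)$ by the total weight gives the required combination with probability at least $3/4$.

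**Computational complexity.** We store $U$ through the past vectors $z^{(\ell)}$, $b^{\pi_\ell}(c)$ and $b^{\pi_\ell}(p_k)$. Step 2 then evaluates a linear combination of the products in (4) and their first derivatives.

With probability at least $0.99$, all draws satisfy $\sigma_k|z_k|\le\ln(100Tq)$. Because of $\xi$, with probability at least $0.99$ the coordinates of $x$ are at least $1/(100Tm^2)$ apart in every round. On these events, sampling $z,\xi$ and summing the series $J,J'$ to polynomially many bits produces exactly the same orderings. The finite-precision algorithm thus succeeds with probability at least $3/4-0.02>1/2$. ∎

### 3.2 Building templates from queries

Let $\mathcal P$ be a nonempty list of sets. Sort it once, and let $S_0$ and $S_1$ be its first and last sets. Put $R=f(S_1)-f(S_0)$ and, if $R>0$,
$$y(S)=\frac{f(S)-f(S_0)}R.$$
The quantities $R$ and $y$ appear only in the analysis.

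**Lemma 3.3.** *Given $\mathcal P$, an integer $L\ge21$ and a $\tau$-accurate oracle, one can construct in time $\mathrm{poly}(|\mathcal P|,2^L)$ a list of $2^{O(L)}$ templates on $\mathcal P$. Each has cost $O(L)$, $c\le1$ and $q\le L2^{L+1}$. If $R>0$ and $\tau\le2^{-4L}R$, then one of them has an admissible $a$ with*
$$|h_a(S)-y(S)|\le2^{1-L}\qquad\text{for all }S\in\mathcal P.$$

*Proof.* We give the construction, and then identify the template that fits.

**Bisection.** To *split* a nonempty sublist with first set $A$ and last set $B$, ask for each of its sets $S$ whether $f(B)-f(S)\ge f(S)-f(A)$. The left child consists of $A$ and the sets answered “yes”. The right child consists of the rest. Children inherit the order of $\mathcal P$.

Put $\mathcal N_1=\mathcal P$. For $j=1,\dots,L$, split $\mathcal N_j$ into a left child $\mathcal N_{j+1}$ and a right child $\mathcal G_j$. Split each nonempty $\mathcal G_j$ recursively to depth $L$, discarding empty children. This gives a tree whose root $\mathcal G_j$ has depth $0$.

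The *representative* of a node is its first set. The *offset* of a non-root node is the value of its representative minus the value of its parent's representative. In each tree and at each depth $d\in\{21,\dots,L\}$, sort the offsets. There are at most $2^d$ of them.

**The templates.** We make one template for each choice of the following data:

- a nonincreasing sequence of scales $s_1,\dots,s_L\in\{0\}\cup\{2^{1-L},\dots,\frac12,1\}$;
- for each depth-$20$ node in each tree $j$ with $s_j>0$, a *center* in $\{16,17,\dots,64\}\cdot s_j/64$.

There are at most $4^L\cdot49^{2^{20}L}=2^{O(L)}$ choices.

A tree with scale $s=s_j>0$ contributes these parameters:

| Parameter | $\sigma$ | $r$ |
|---|---|---|
| one for each node at depth $20$ | $s/8$ | $s/64$ |
| one for each rank $i$ among the sorted offsets at depth $d\ge21$ | $s/d^3$ | $s(3/5)^d$ |

For a set $S$ in this tree, $c(S)$ is the center of its depth-$20$ node, and $I(S)$ contains the parameter of that node. Let $i^-$ denote the integer $i$ with its lowest binary $1$ erased. For each $d\ge21$, if the offset of the depth-$d$ node of $S$ has rank $i$, then $I(S)$ also contains the depth-$d$ parameters of the positive ranks among $i,i^-,i^{--},\dots$. There are at most $d$ of these. All other sets get $c(S)=0$ and $I(S)=\emptyset$.

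Condition (T1) holds because
$$\frac s8+\sum_{d\ge21}d\cdot\frac s{d^3}\le\frac s8+\frac s{20}\le\frac s4\le c(S).$$
For (T2), note that $d^3(3/5)^d\le1/4$ for $d\ge21$. Each tree contributes at most $2^{20}+\sum_dd^6(18/25)^d=O(1)$ to $\sum_k(r_k/\sigma_k)^2$.

**The correct scales.** Let $\theta=\tau/R\le2^{-4L}$, and from now on measure values by $y$. In a split, let $u=(y(A)+y(B))/2$. By Observation 2.1, the values of the left and right children lie in
$$[\,y(A)-2\theta,\ u+\theta\,]\qquad\text{and}\qquad[\,u-\theta,\ y(B)+2\theta\,],\tag{7}$$
respectively. So the diameter of a child is at most half that of its parent, plus $3\theta$.

The first set of $\mathcal N_j$ is $S_0$. Let $t_j$ be the value of its last set. Then $t_1=1$ and $t_{j+1}\le t_j/2+\theta$, so $t_j\le2^{1-j}+2\theta$.

Take $s_j=0$ if $t_j\le2^{-L}$. Otherwise take the power of two with $s_j/2<t_j\le s_j$. This sequence is nonincreasing. The sets in $\mathcal N_{L+1}$ and in trees of scale $0$ have values in $[-2\theta,2^{-L}+2\theta]$, so the template's value $0$ is accurate enough for them.

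Consider a tree of scale $s>0$. By (7), its values lie in $[s/4-\theta,s+2\theta]$, and its root has diameter at most $s/2+3\theta$. Since $s\ge2^{1-L}$, a node at depth $d\le L$ has diameter at most
$$s2^{-d-1}+9\theta\le s2^{-d}.\tag{8}$$

**The correct parameters.** For a depth-$20$ node, choose the center nearest to the value of its representative. Let its parameter be that value minus the center. The absolute value of this parameter is at most $s/128=r/2$.

At depth $d\ge21$, let $o_1,\dots,o_K$ be the sorted offsets and put $o_0=0$. Give rank $i$ the parameter
$$a_i=o_i-o_{i^-}.$$
The parameters of $i,i^-,i^{--},\dots$ sum to $o_i$. Hence $h_a(S)$ is the value of the representative of the depth-$L$ node of $S$. By (8), it is within $2^{-L}$ of $y(S)$.

It remains to check that $a$ is admissible. Every offset at depth $d$ lies in $[-2\theta,s2^{1-d}]$, and the sequence $o_i+2\theta i$, for $0\le i\le K$, is nondecreasing. Group the ranks into $d+1$ classes by the position of their lowest binary $1$. Within a class the intervals $(i^-,i]$ are disjoint, so
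$$\sum_{i\text{ in the class}}|a_i|\le o_K+4\theta K\le s2^{2-d}.$$
Consequently,
$$\frac{|a_i|}{r}\le4(5/6)^d\le\frac12,\qquad\sum_{i=1}^K\frac{a_i^2}{r^2}\le16(d+1)(25/36)^d.$$
The last bound is summable over $d$, so each tree contributes $O(1)$ to $\sum_k(a_k/r_k)^2$. Thus $a$ is admissible for $\Lambda=CL$, where $C$ is an absolute constant. ∎

## 4 Minimizing submodular functions

Add two elements to the ground set: let $W=V\cup\{0,\infty\}$ and $m=n+2$. Consider a directed graph on $W$ that contains the arcs $w\to0$ and $\infty\to w$ for every $w$.

A subset of $W$ is *closed* if no arc leaves it, and $\operatorname{cl}(X)$ denotes the smallest closed set containing $X$. Call $S\subseteq V$ *feasible* if $S\cup\{0\}$ is closed. Apart from $\emptyset$ and $W$, every closed set has this form, and we identify it with $S$. If there are no further arcs, every subset of $V$ is feasible.

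### 4.1 Approximate minimization

**Theorem 4.1.** *Let $f$ be submodular. Suppose that the feasible family $\mathcal L$ of a given graph is nonempty, and put $D=\max_{\mathcal L}f-\min_{\mathcal L}f$. For $\epsilon\in(0,1)$, let $L\ge21$ be the least integer with $10m2^{-L}\le\epsilon$. There is an algorithm that uses a $\tau$-accurate oracle, always runs in time $\mathrm{poly}(n,1/\epsilon)$, and returns a feasible set $S$. If $\tau\le2^{-4L}D/(2n)$, then with probability at least $1-2^{-10n}$,*
$$f(S)\le\min_{\mathcal L}f+\epsilon D.$$

The algorithm keeps a growing pool of feasible sets. The following claim initializes it.

**Claim 4.2.** *From the graph alone, one can compute $O(n)$ feasible sets whose values span an interval of length at least $D/n$.*

*Proof.* For $v\in V$, let $C$ be its strongly connected component, let $A=\operatorname{cl}(\{v\})$, and let $Z$ be the set of elements that cannot reach $v$. The sets $A\setminus C$, $A$, $Z$ and $Z\cup C$ are closed. Take those that differ from $\emptyset$ and $W$, over all $v$, together with $\operatorname{cl}(\{0\})$.

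Any two feasible sets are joined, through their intersection, by at most $n$ steps within $\mathcal L$, each of which removes or adds one component. Consider a step between $X$ and $X\cup C$. Then $A\setminus C\subseteq X\subseteq Z$, and all four sets above contain $0$ and omit $\infty$. By submodularity,
$$f(Z\cup C)-f(Z)\le f(X\cup C)-f(X)\le f(A)-f(A\setminus C).$$
So no step changes $f$ by more than the span of the chosen sets. ∎

> **Approximate minimization.** Initialize the pool $\mathcal P$ by Claim 4.2. Run $M=32n2^L$ phases, each as follows.
>
> 1. Apply Lemma 3.3 to $\mathcal P$.
> 2. Extend each template $(c,I)$ to a template $(c',I')$ on $2^W$, with the same $\sigma$ and $r$.
>    - If $\operatorname{cl}(X)$ is $\emptyset$ or $W$, put $c'(X)=2n|\operatorname{cl}(X)\setminus X|$ and $I'(X)=\emptyset$.
>    - Otherwise, use Observation 2.1 to find $S'\in\mathcal P$ nearest in value to $\operatorname{cl}(X)$. Put $c'(X)=c(S')+2n|\operatorname{cl}(X)\setminus X|$ and $I'(X)=I(S')$.
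> 3. Run the balancing algorithm on each extended template, with $\eta=2^{-L}$ and $\beta=2nm+1$.
> 4. Add to $\mathcal P$ every feasible set that is the closure of a prefix of an ordering produced in step 3.
>
> Sort the final pool and return its first set.

*Proof of Theorem 4.1.* The extensions in step 2 are evaluated only on demand. Since the oracle is a fixed table, each extension is a fixed function of $X$ throughout the phase, so Theorem 3.2 applies. A phase adds $2^{O(L)}\mathrm{poly}(n)$ sets, regardless of the current size of the pool. This gives the running time.

Assume that $D>0$, since otherwise there is nothing to prove. In every phase,
$$D\ge R\ge D/n-4\tau\ge D/(2n).$$
Thus $\tau\le2^{-4L}R$. At the start of the phase, fix a template and a vector $a$ as promised by Lemma 3.3.

Call the phase *lucky* if the conclusion of Theorem 3.2 holds for this template and this $a$. Call it *quiet* if every set added in step 4 has value within $\delta=2^{-L}D/(2n)$ of the value of a set that was in the pool when the phase began.

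**Some phase is both quiet and lucky.** A phase that is not quiet adds a value more than $\delta$ away from all earlier ones. All values lie in an interval of length $D$. By the pigeonhole principle, at most $D/\delta=M/16$ phases are not quiet.

Conditioned on the past, each phase is lucky with probability at least $1/2$. By Hoeffding's inequality, more than $M/16$ phases are lucky, except with probability $e^{-M/4}\le2^{-10n}$.

**In such a phase, $S_0$ is nearly optimal.** Define $y$ on all feasible sets as in Section 3.2, and give the two trivial closed sets $\emptyset,W\subseteq W$ the value $0$. Then $y$ is submodular on closed sets, and its values lie in an interval of length $D/R\le2n$. Hence $u(X)=y(X)+2n|X|$ is submodular and nondecreasing on closed sets.

We have $\operatorname{cl}(X\cup Y)=\operatorname{cl}(X)\cup\operatorname{cl}(Y)$ and $\operatorname{cl}(X\cap Y)\subseteq\operatorname{cl}(X)\cap\operatorname{cl}(Y)$. It follows that
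$$g(X)=u(\operatorname{cl}(X))-2n|X|=y(\operatorname{cl}(X))+2n|\operatorname{cl}(X)\setminus X|$$
is submodular on all of $2^W$. It vanishes at $\emptyset$ and $W$, and it agrees with $y$ on closed sets.

Let $h_a$ be the function given by the extended template. Since the phase is quiet, every prefix $X$ of an ordering produced for this template satisfies
$$|g(X)-h_a(X)|\le\frac{\delta+2\tau}R+2^{1-L}\le2^{2-L}.$$
So $b^\pi(g)$ and $b^\pi(h_a)$ differ by at most $2^{3-L}$ in each coordinate. Since the phase is lucky, some convex combination of the vectors $b^\pi(g)$ has all coordinates at least $-9\cdot2^{-L}$.

By (2), $g\ge-9m2^{-L}$ everywhere. Hence $f(S_0)\le\min_{\mathcal L}f+9m2^{-L}D$. The returned set has value at most $f(S_0)+2\tau$, and $2\tau\le m2^{-L}D$. ∎

### 4.2 Exact minimization

*Proof of Theorem 1.1.* Start with every subset of $V$ feasible. For distinct $i\in V\cup\{0\}$ and $j\in V\cup\{\infty\}$, let $\mathcal L_{ij}$ consist of the feasible $S$ for which $S\cup\{0\}$ contains $i$ but not $j$. This is the feasible family obtained by adding the arcs $0\to i$ and $j\to\infty$.

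> **Exact minimization.** While $\mathcal L$ is nonempty:
>
> 1. For each nonempty $\mathcal L_{ij}$, obtain $S_{ij}\in\mathcal L_{ij}$ from Theorem 4.1, with $\tau=0$ and $\epsilon=1/(2(n+1)^2)$.
> 2. Find a pair $(i,j)$ that maximizes $f(S_{ij})$, and add the arc $i\to j$.
>
> Return the best of all the sets obtained in step 1.

Each added arc is new, because $\mathcal L_{ij}$ was nonempty. So there are at most $(n+1)^2$ rounds and $(n+1)^4$ calls. All calls succeed with probability at least $1-2^{-n}$, and we assume that they do.

Suppose that $\mathcal L$ contains every minimizer of $f$ and has range $D>0$. We show that the next arc removes no minimizer. The function $e=f-\min f$ is nonnegative and submodular, so both $e(A\cup B)$ and $e(A\cap B)$ are at most $e(A)+e(B)$. Every feasible $S$ can be written as
$$S=\bigcup_{i\in S\cup\{0\}}\ \bigcap_{j\in(V\setminus S)\cup\{\infty\}}S_{ij}.$$
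Therefore $D\le(n+1)^2\max_{i,j}e(S_{ij})$. For the pair chosen in step 2,
$$\min_{\mathcal L_{ij}}e\ge e(S_{ij})-\epsilon D\ge\frac D{2(n+1)^2}>0.$$
The new arc removes exactly the sets in $\mathcal L_{ij}$, and none of them is a minimizer.

The family eventually becomes empty. So there is a round in which it still contains all minimizers and has $D=0$. Every set obtained in that round is a minimizer. ∎

### 4.3 Duels with an unknown link

*Proof of Theorem 1.2.* Run the algorithm of Theorem 4.1 with every set feasible, and let $\tau=2^{-4L}\epsilon/(2n)$. If $D<\epsilon$, every output is acceptable. Otherwise $\tau$ meets the hypothesis of that theorem, and the error is at most $\epsilon D\le\epsilon$. It remains to simulate a $\tau$-accurate oracle.

Let $Q=\mathrm{poly}(n,1/\epsilon)$ bound the number of queries. To answer a new query, hold $K$ duels between $A,A'$ and $K$ duels between $B,B'$. Compare the two empirical means, and store the answer for reuse.

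If the two differences are more than $\tau$ apart, then the true means are more than $\mu\tau$ apart, in the same order. By Hoeffding's inequality, the answer is then wrong with probability at most $e^{-K\mu^2\tau^2/2}$. This is at most $2^{-2n}/Q$ for a suitable $K=\mathrm{poly}(n,1/\epsilon,1/\mu)$.

For the analysis, draw the answers to all possible queries in advance. Correct those that violate $\tau$-accuracy. The result is a fixed $\tau$-accurate table, independent of the algorithm's own randomness. The real run agrees with the run on this table unless it reads a corrected entry, which has probability at most $2^{-2n}$. The total failure probability is at most $2^{-2n}+2^{-10n}\le2^{-n}$. ∎

## References

- M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms*, 2016.
- M.-F. Balcan, E. Vitercik and C. White. Learning combinatorial functions from pairwise comparisons. *COLT*, 2016.
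- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 2011.
- V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- D. Dadush, L. Végh and G. Zambelli. Geometric rescaling algorithms for submodular function minimization. *Math. Oper. Res.*, 2021.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- J. Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
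- S. Iwata. A fully combinatorial algorithm for submodular function minimization. *J. Combin. Theory B*, 2002.
- S. Iwata, L. Fleischer and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 2001.
- S. Iwata and H. Konno. A unified approach to minimizing symmetric submodular functions. arXiv:2605.01473, 2026.
- D. M. Kane, S. Lovett and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM*, 2019.
- D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017. arXiv:1704.03564.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory B*, 2000.
- H. Xiao and S. Ito. Submodular function minimization with dueling oracle. *ICLR*, 2026. (Cited from memory; no proof here depends on it.)
- Submodular maximization with comparison oracle: continuous greedy without values. arXiv:2612.48037.
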